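# A Square-Root Law for the Width of Multi-Output Neural Networks: Representer Theorems for Typical and Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the representer theorem for vector-valued variation spaces. With $N$ samples and $D$ outputs, that theorem provides an optimal network with $\min\{N^2,ND\}$ neurons. We show that for typical labels the factor $D$ can be replaced by $\sqrt D$, at the price of an entropy factor. For the ReLU and arbitrary inputs in $\mathbb R^d$, all but a volume fraction $\delta$ of the label matrices have an exactly optimal interpolant with $O(N\sqrt{dD\log(2ND/\delta)})$ neurons. A second theorem treats arbitrary labels under Gaussian perturbation, with a general convex loss. We also prove lower bounds. For the ReLU and each fixed $d\ge2$, the typical width on the worst inputs is $N\min\{N,\sqrt D\}$ up to logarithmic factors. For the multi-task lasso, the entropy factor is also necessary, up to a factor $\log N$.

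## 1 Introduction

Representer theorems reduce learning over an infinite-dimensional function space to the training of a finite model. In the variation spaces of shallow single-output networks, $N$ neurons suffice for $N$ samples (Bach, 2017; Parhi and Nowak, 2021). Shenouda et al. (2024) introduced the variation space that corresponds to weight decay with $D$ outputs, and proved that $\min\{N^2,ND\}$ neurons suffice there. For $D\le N$, this is as many neurons as $D$ separate networks would use.

Quadratic width does occur: Jacot et al. (2022) constructed a dataset that requires $N^2/4$ neurons. Both papers, however, report much smaller widths in simulations. We prove that, when there are many outputs, datasets that need order $ND$ neurons are rare. Outside a small set of labels, the width grows at most like the square root of the number of outputs, up to logarithms. Our networks are exact minimizers, and the inputs are arbitrary.

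### 1.1 Organization and Main Contributions

Section 2 restates the variational problem in terms of a norm on label matrices.

Section 3 contains the two representer theorems. Theorem 2 bounds the width by $12N\sqrt{DL}$ outside a cone of small relative volume. Here $L$ is an entropy, which for the ReLU is at most $d$ times a logarithm. For fixed $d$ and $D=N$, the bound falls from $N^2$ to $O(N^{3/2}\sqrt{\log N})$. Theorem 4 is a counterpart for regularized fitting of noisy labels.

Section 4 shows that Theorem 2 is sharp up to logarithms, for ReLU networks in the plane and for the multi-task lasso. Section 5 discusses related work. The theorems are proved in the appendices.

## 2 Vector-Valued Variation Spaces on a Finite Sample

Fix a continuous activation $\sigma$ and inputs $x_1,\dots,x_N\in\mathbb R^d$, and put $\bar x=(x,1)$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $C,c$ for positive absolute constants that may change from line to line.

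The space $\mathcal V$ of Shenouda et al. (2024) consists of the functions $f(x)=\int_{\mathbb S^d}\sigma(w^T\bar x)\,d\nu(w)$, where $\nu$ is an $\mathbb R^D$-valued measure. The norm $\|f\|_{\mathcal V}$ is the least Euclidean total variation of such a $\nu$. A network of width $K$ is a function $\sum_{k\le K}v_k\sigma(w_k^T\bar x)$. Their Theorem 5 gives a network of width at most $\min\{N^2,ND\}$ that solves

$$\inf_{f\in\mathcal V}\ \sum_{i=1}^N\mathcal L(y_i,f(x_i))+\lambda\|f\|_{\mathcal V},\qquad\lambda>0.\tag{1}$$

Define the *features* $\phi(w)=(\sigma(w^T\bar x_i))_{i\le N}$ and the set $\mathcal F=\phi(\mathbb S^d)$. Let $r=\dim\operatorname{span}\mathcal F\le N$, which we assume is positive. Let $\mathbb Y$ be the space of $N\times D$ matrices with columns in $\operatorname{span}\mathcal F$. These are the label matrices that can be interpolated. For $Y\in\mathbb Y$, set

$$\|Y\|_{\mathcal F}=\min\Big\{\sum_k|v_k|\ :\ Y=\sum_k\phi_kv_k^T,\ \phi_k\in\mathcal F\Big\}.\tag{2}$$

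The unit ball $\mathcal B$ of this norm is the convex hull of a compact set, so the minimum is attained. The dual ball is

$$\mathcal C=\{\Lambda\in\mathbb Y:|\Lambda^T\phi|\le1\text{ for all }\phi\in\mathcal F\}.$$

Pairing with $\Lambda\in\mathcal C$ shows that every interpolant $f$ of $Y$ has $\|f\|_{\mathcal V}\ge\|Y\|_{\mathcal F}$. An optimal decomposition in (2) is therefore a minimum-norm interpolant, and $\mathcal B$ is the set of label matrices generated by the unit ball of $\mathcal V$.

Let $K(Y)$ be the least number of terms in an optimal decomposition. It is invariant under positive scaling of $Y$ and, by compactness, lower semicontinuous.

These definitions, and Theorems 2 and 4, apply to any compact $\mathcal F\subset\mathbb R^N$. For finite $\mathcal F$, problem (2) is the multi-task lasso.

Let $\mathcal N(\epsilon)$ be the least size of a subset of $\mathcal F$ that is an $\epsilon$-net of $\mathcal F$ in the norm (2) with $D=1$. Given $\delta\in(0,1)$, we use throughout

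$$\epsilon=\frac{\delta}{(2ND)^2},\qquad L=\log\frac{\mathcal N(\epsilon)}{\epsilon}>1.$$

**Lemma 1.**

(a) *If $\mathcal F$ has $P$ elements, then $L\le\log(P/\epsilon)$.*

(b) *If $\sigma$ is positively homogeneous of degree one, then $L\le Cd\log(2ND/\delta)$ for all inputs.*

(c) *If $\|\phi(w)-\phi(w')\|_{\mathcal F}\le\chi|w-w'|$, then $L\le(d+2)\log((1+2\chi)/\epsilon)$.*

*Proof.* Part (a) is immediate. Any subset of the unit ball of a $k$-dimensional normed space contains an $\epsilon$-net of itself of size at most $(1+2/\epsilon)^k$. Applied to $\mathbb S^d$ at scale $\epsilon/\chi$, this gives (c). For (b), Sauer's lemma bounds the number of sets $\{i:w^T\bar x_i>0\}$ by $(N+1)^{d+1}$. Once this set is fixed, $\phi(w)$ is linear in $w$. Since $\|\phi(w)\|_{\mathcal F}\le1$, we get $\mathcal N(\epsilon)\le(3(N+1)/\epsilon)^{d+1}$. ∎

## 3 Representer Theorem for Typical Labels

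We measure a cone of label matrices by the fraction of the volume of $\mathcal B$ that it occupies. This fraction does not depend on the choice of coordinates on $\mathbb Y$.

**Theorem 2.** *Let $\sigma$ be continuous, let the inputs be arbitrary, and let $\delta\in(0,1)$. There is a cone $\mathcal E\subset\mathbb Y$ with $\operatorname{vol}(\mathcal E\cap\mathcal B)\le\delta\operatorname{vol}(\mathcal B)$ such that*

$$K(Y)\le12\,r\sqrt{DL}\qquad\text{for every }Y\in\mathbb Y\setminus\mathcal E.$$

The proof is in Appendix B. Together with the bound of Shenouda et al. (2024), it shows that each such $Y$ has a minimum-norm interpolant of width at most

$$\min\big\{N^2,\ ND,\ 12N\sqrt{DL}\big\}.$$

The same width suffices for (1), with any loss and any $\lambda$, whenever the fitted values of some solution lie outside $\mathcal E$. The new term is the smallest when $L\ll D\ll N^2/L$.

The idea is that a shortest optimal decomposition with $K$ terms makes the norm flat in $K$ directions. A suitably weighted trace of its Hessian is then at most $rD-K$. A volume comparison shows that this trace is typically at least $(1-O(\sqrt{L/D}))\,rD$.

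**Corollary 3.** *Let $\sigma$ be positively homogeneous of degree one, let $Y\in\mathbb Y\setminus\mathcal E$, and let*

$$K\ge CN\sqrt{dD\log(2ND/\delta)}.$$

*Among networks of width $K$ with unconstrained weights that interpolate $Y$, every minimizer of $\frac12\sum_k(|v_k|^2+|w_k|^2)$ is a minimum-norm interpolant in $\mathcal V$.*

*Proof.* The objective of any interpolating network $f$ is at least $\sum_k|v_k||w_k|\ge\|f\|_{\mathcal V}\ge\|Y\|_{\mathcal F}$. By Theorem 2 and Lemma 1, an optimal decomposition fits within width $K$. Rescaling its neurons so that $|v_k|=|w_k|$ attains the value $\|Y\|_{\mathcal F}$. ∎

### 3.1 A Representer Theorem for Noisy Labels

Labels that arise in practice need not resemble a uniform point of $\mathcal B$. We therefore also consider arbitrary labels under a random perturbation:

$$\inf_{f\in\mathcal V}\ \sum_{i=1}^N\mathcal L\big(y_i,f(x_i)-\tau z_i\big)+\lambda\|f\|_{\mathcal V}.\tag{3}$$

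Here $\tau>0$, and the $z_i$ are independent standard Gaussian vectors in $\mathbb R^D$. If the loss depends only on the residual, this is (1) with the noisy labels $y_i+\tau z_i$. For the cross-entropy loss, the noise acts on the logits. Put $\rho=\max_{\phi\in\mathcal F}|\phi|$.

**Theorem 4.** *Let each $\mathcal L(y_i,\cdot):\mathbb R^D\to[0,\infty]$ be proper, convex and lower semicontinuous, and finite if $r<N$. Let $\beta$ be a common Lipschitz constant of their gradients, with $\beta=\infty$ if there is none. With probability at least $1-\delta$, problem (3) is solved by a network $f^\star$ of width*

$$K_0\le C\big(R\sqrt L+s\sqrt{DL}+sL\big),$$

*where*

$$R=\frac{\rho\|f^\star\|_{\mathcal V}}{\tau},\qquad s=1+\min\Big\{r,\ \frac{\beta\rho^2\|f^\star\|_{\mathcal V}}{\lambda}\Big\},$$

*and $s=1+r$ if $\beta=\infty$.*

The proof is in Appendix C. Exact interpolation is included, by taking the loss to be $0$ at zero residual and $\infty$ elsewhere.

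**Corollary 5.** *In the setting of Theorem 4, each of the following holds with probability at least $1-\delta$.*

(a) *Suppose that the loss depends only on the residual and vanishes at zero. Suppose also that $\int\phi\phi^Td\mu\succeq\frac{\rho^2}{\kappa N}I$ for some probability measure $\mu$ on $\mathcal F$. Let $\tilde Y$ be the matrix of noisy labels and $B=|\tilde Y|/(\tau\sqrt{ND})$. Then one can take*

$$K_0\le C(1+B\sqrt\kappa)\,N\sqrt{DL}.$$

(b) *For the loss $\frac12|y-\hat y|^2$, with $\lambda\ge\tau\rho\sqrt D$ and $L\le D$, one can take*

$$K_0\le C\sqrt L\,\big(\rho\|f^\star\|_{\mathcal V}/\tau+\sqrt D\big).$$

*Proof.* In (a), every $\Lambda\in\mathcal C$ has $|\Lambda|^2\le\kappa N/\rho^2$. Hence $\|f^\star\|_{\mathcal V}\le\|\tilde Y\|_{\mathcal F}\le\sqrt{\kappa N}|\tilde Y|/\rho$, so $R\le B\sqrt\kappa N\sqrt D$. Apply Theorem 4 if $L\le D$, and the bound $ND$ otherwise. In (b), $s\le1+R/\sqrt D$. ∎

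For bounded inputs, $\rho=O(\sqrt N)$. If also $\|f^\star\|_{\mathcal V}=O(\tau\sqrt D)$, part (b) gives width $O(\sqrt{NDL})$.

## 4 Lower Bounds on the Typical Width

### 4.1 ReLU Networks

**Theorem 6.** *Let $\sigma$ be the ReLU, $d\ge2$ and $N\ge C$. There are inputs $x_1,\dots,x_N\in\mathbb R^d$ such that, for every $D$,*

$$K(Y)\ge c\min\Big\{N\sqrt{\frac D{\log N}},\ \frac{N^2}{\log N}\Big\}$$

*outside a fraction $e^{-N}$ of the volume of $\mathcal B$.*

The proof is in Appendix D. For such labels, no narrower interpolating network attains the optimal weight-decay cost. Thus, for fixed $d\ge2$, the largest typical width over all inputs is $N\min\{N,\sqrt D\}$ up to logarithmic factors.

**Remark.** The cone $\mathcal E$ cannot be dropped from Theorem 2. If $U$ has orthonormal rows, then $K(YU)=K(Y)$, as one sees by projecting the output weights. Apply Theorem 6 with $N^2$ outputs, and express the labels in an $N$-dimensional subspace containing them. This gives labels with $d=2$ and $D=N$ that need $cN^2/\log N$ neurons, although typical labels need only $O(N^{3/2}\sqrt{\log N})$.

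### 4.2 The Multi-Task Lasso Problem

For $P$ features, Theorem 2 typically gives a solution with $12r\sqrt{D\log(P/\epsilon)}$ active features. The bound of Shenouda et al. (2024) is $r\cdot\operatorname{rank}Y$. The next theorem shows that the dependence on $P$ is needed.

**Theorem 7.** *Let $N\ge C$ and $C\log N\le\log P\le D\le cN$. There is a spanning set $\mathcal F\subset\mathbb R^N$ with at most $P$ elements such that*

$$K(Y)\ge\frac{cN\sqrt{D\log P}}{\log N}$$

*outside a fraction $e^{-N}$ of the volume of $\mathcal B$.*

The proof is in Appendix E. For fixed $\delta$, this matches Theorem 2 within a factor $O(\log N)$.

## 5 Related Work

### 5.1 Variation Spaces and Representer Theorems

The closest work is Shenouda et al. (2024), whose bound $ND$ comes from abstract representer theorems such as that of Boyer et al. (2019). Ongie and Parhi (2026) and Nakhleh and Nowak (2026) prove representer theorems for further spaces, including spaces of deep networks. Those theorems apply to all datasets and do not distinguish typical labels.

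Nakhleh et al. (2024) do study generic multi-task labels. For univariate ReLU networks with a skip connection, they show that the optimal interpolant is almost always the piecewise linear one, which has linear width. Theorem 6 shows that superlinear width can be typical from dimension two on.

### 5.2 Optimal Experimental Design

Group-sparse problems such as (2) are equivalent to optimal design problems (see Sagnol and Pauwels, 2019). The classical support bound for designs (Pukelsheim, 1993, Chapter 8) reads $rq-q(q-1)/2$ in our notation, with $q=\operatorname{rank}Y$. It improves on $rq$ by at most a factor of two. Rounding methods give much smaller supports (Nikolov et al., 2018), but give up exact optimality. We know of no earlier bound of order $N\sqrt D$ for exact solutions with arbitrary features.

### 5.3 Degrees of Freedom and Proof Techniques

The link between sparsity and the divergence of the fit is known for the lasso (Zou et al., 2007), the group lasso (Vaiter et al., 2012), and problems over measures (Poon and Peyré, 2019). Bellec and Zhang (2021) study the fluctuations of this divergence, and Bellec and Romon (2021) use a matrix-valued version for the multi-task lasso. For the squared loss, bounding the width by the divergence gives order $R(\sqrt D+\sqrt L)$. Theorem 4 improves on this by subtracting the degrees of freedom due to rotations of the output weights. The support bounds of Lounici et al. (2011) assume a sparse true model and restricted eigenvalues.

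Several ingredients of our proofs are borrowed. The perturbation model follows smoothed analysis (Spielman and Teng, 2004). The quadratic majorant in Lemma 8 is standard (Argyriou et al., 2008). Changes of variables like that in Lemma 9 are classical for Gaussian measures (Üstünel and Zakai, 2000). Lemma 10 uses the touching-paraboloid method (Caffarelli and Cabré, 1995). A bipartite pattern like that in Appendix D underlies the example of Jacot et al. (2022).

## 6 Conclusion

For typical labels, the width of an exactly optimal multi-output network grows at most like $\sqrt D$ up to logarithms, and this rate is attained. A corresponding bound holds for arbitrary labels with Gaussian noise. Unlike the worst-case bound, ours involves the entropy of the features. Theorem 7 shows that this is unavoidable in general. We have not determined whether the resulting factor $\sqrt d$ is necessary for the ReLU.

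## Appendix A. Curvature Estimates

Identify $\operatorname{span}\mathcal F$ isometrically with $\mathbb R^r$, and put $n=rD=\dim\mathbb Y$. An $r\times r$ matrix acts on $\mathbb Y$ by left multiplication. We write $\operatorname{Tr}$ for the trace of an operator on $\mathbb Y$. Two classical results are used.

*Alexandrov's theorem* (Villani, 2009, Theorem 14.25). At almost every $Y$, a finite convex function $h$ has a gradient $\Lambda$ and a second-order Taylor expansion with Hessian $J\succeq0$, and $J$ is the derivative of the gradient. We call such points *regular*.

*The area formula* (Federer, 1969, 3.1.8 and 3.2.5). If $T$ is injective on a measurable set $\Omega$ and differentiable relative to $\Omega$, then $\int_\Omega g(T)|\det T'|=\int_{T(\Omega)}g$ for Borel $g\ge0$.

For such $T$, and for random $Y$ with a positive density $p$, Markov's inequality gives

$$\mathbb P\Big(Y\in\Omega,\ \ \log\frac{p(T(Y))}{p(Y)}+\log|\det T'(Y)|>L\Big)\le e^{-L}.\tag{4}$$

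**Lemma 8.** *Let $F=\sum_{k\le K(F)}c_k\phi_ku_k^T$ be an optimal decomposition, with $c_k>0$ and $|u_k|=1$. Put $S=\sum_kc_k\phi_k\phi_k^T$, and let $\Lambda$ be a subgradient of $\|\cdot\|_{\mathcal F}$ at $F$. Then $u_k=\Lambda^T\phi_k$, and $\Lambda$ remains a subgradient when the $c_k$ are replaced by other nonnegative numbers. The matrices $\phi_ku_k^T$ are linearly independent, so $K(F)\le n$. For all $E\in\mathbb Y$,*

$$\|F+SE\|_{\mathcal F}\le\|F\|_{\mathcal F}+\langle\Lambda,SE\rangle+\tfrac12\langle E,SE\rangle.\tag{5}$$

*Proof.* We have $\Lambda\in\mathcal C$ and $\sum c_k=\langle\Lambda,F\rangle=\sum c_k\langle\Lambda^T\phi_k,u_k\rangle$. This forces $u_k=\Lambda^T\phi_k$, and the same identity then certifies optimality for any nonnegative coefficients.

If $\sum\gamma_k\phi_ku_k^T=0$ with $\gamma\ne0$, pairing with $\Lambda$ gives $\sum\gamma_k=0$. Moving $c$ along $\gamma$ until a coefficient vanishes yields a shorter optimal decomposition, a contradiction.

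Finally, $F+SE=\sum c_k\phi_k(u_k+E^T\phi_k)^T$. Inequality (5) follows from $|u+z|\le1+\langle u,z\rangle+|z|^2/2$ for $|u|=1$. ∎

Let $h$ be convex on $\mathbb Y$, let $Y$ be regular, and let $\psi\in\mathbb R^r$. Define $a(\psi)\in[0,\infty]$ as the least $a$ such that

$$h(Y+\psi z^T)\le h(Y)+\langle\Lambda^T\psi,z\rangle+\tfrac a2|z|^2\qquad\text{for all }z\in\mathbb R^D.\tag{6}$$

Let $J_\psi$ be the Hessian of $z\mapsto h(Y+\psi z^T)$ at $0$, and put $\Delta(\psi)=\operatorname{tr}J_\psi=\operatorname{Tr}(\psi\psi^TJ)$. Then $\Delta$ is a positive semidefinite quadratic form in $\psi$, and

$$0\preceq J_\psi\preceq a(\psi)I,\qquad\Delta(\psi)\le Da(\psi),\qquad a(\phi+e)\le2a(\phi)+2a(e).\tag{7}$$

The last inequality follows by convexity at the midpoint of $Y+2\phi z^T$ and $Y+2ez^T$.

**Lemma 9.** *Let $Y$ have a positive density $p$, and fix $\psi$ and $t>0$. With probability at least $1-e^{-L}$, either $ta(\psi)>1/2$ or*

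$$\log\frac{p(Y-t\psi\psi^T\Lambda)}{p(Y)}\le t\big(1+ta(\psi)\big)\Delta(\psi)+L.$$

*Proof.* Let $\Omega$ be the set of regular points with $ta(\psi)\le1/2$, and let $T(Y)=Y-t\psi\psi^T\Lambda(Y)$. Suppose that $T(Y)=T(Y')$ with $Y,Y'\in\Omega$. Then $Y'-Y=\psi z^T$, where $z=t(\Lambda'-\Lambda)^T\psi$. Adding (6) at $(Y,z)$ and at $(Y',-z)$ gives $|z|^2/t\le|z|^2/(2t)$. Hence $z=0$, and $T$ is injective on $\Omega$.

Moreover, $\det T'=\det(I_D-tJ_\psi)$. Since $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, (7) gives $\log\det T'\ge-t(1+ta(\psi))\Delta(\psi)$. Now apply (4). ∎

To pass from $\mathcal F$ to a net, we need a crude curvature bound in every direction. Choose $b_1,\dots,b_r\in\mathcal F$ maximizing $|\det(b_1,\dots,b_r)|$, and put $M=\sum_jb_jb_j^T$. By Cramer's rule, every feature has coordinates in $[-1,1]$ in this basis. Therefore

$$e^TM^{-1}e\le r\|e\|_{\mathcal F}^2\quad(e\in\mathbb R^r),\qquad\|M\Lambda\|_{\mathcal F}\le r\quad(\Lambda\in\mathcal C).\tag{8}$$

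**Lemma 10.** *Let $h$ be finite and convex with all subgradients in $\mathcal C$, and let $\eta>0$. There is a closed set $\Omega_\eta$ such that $a(e)\le r\|e\|_{\mathcal F}^2/\eta$ for all $e$ at each of its regular points, and*

$$\int_{\Omega_\eta}p\big(Y-\eta M\Lambda(Y)\big)\,dY\ge1$$

*for every continuous probability density $p$.*

*Proof.* Write $|E|_*^2=\langle E,M^{-1}E\rangle$. Let $\Omega_\eta$ be the set of $Y$ for which some $\Lambda$ satisfies

$$h(Y+E)\le h(Y)+\langle\Lambda,E\rangle+|E|_*^2/(2\eta)\qquad\text{for all }E.$$

Convexity forces $\Lambda=\nabla h(Y)\in\mathcal C$. The set is closed because $\mathcal C$ is compact, and (8) gives the bound on $a(e)$.

The map $T(Y)=Y-\eta M\Lambda(Y)$ sends $\Omega_\eta$ onto $\mathbb Y$. Indeed, $h$ is Lipschitz, so for any $X$ the function $h(Y)-|Y-X|_*^2/(2\eta)$ has a maximizer. This maximizer lies in $\Omega_\eta$ and is mapped to $X$.

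Next let $Y,Y'\in\Omega_\eta$ and $\Gamma=\Lambda'-\Lambda$. At the point $Y'-\eta M\Gamma$, compare the tangent plane from $Y$ with the quadratic upper bound from $Y'$. This gives

$$h(Y')-h(Y)-\langle\Lambda,Y'-Y\rangle\ge\tfrac\eta2\langle\Gamma,M\Gamma\rangle.$$

Adding the symmetric inequality yields $\langle\Gamma,Y'-Y\rangle\ge\eta\langle\Gamma,M\Gamma\rangle$. Expanding the square then shows $|T(Y')-T(Y)|_*\le|Y'-Y|_*$.

So $T$ is onto and does not increase volume. Hence $\operatorname{vol}\{p>u\}\le\operatorname{vol}\{Y\in\Omega_\eta:p(T(Y))>u\}$. Integrate over $u>0$. ∎

## Appendix B. Proof of Theorem 2

Put $\theta=\sqrt{L/D}$. Since $K(Y)\le n$, we may assume $\theta\le1/12$. Let $h=\|\cdot\|_{\mathcal F}$, and draw $Y$ from the density $p\propto e^{-h}$. In polar coordinates, the probability of a cone is its volume fraction in $\mathcal B$, and $h(Y)$ has the Gamma$(n,1)$ law. It suffices to show that $K(Y)\le12\theta n$ with probability at least $1-\delta$.

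**Step (i): A good event.** Fix an $\epsilon$-net of size $\mathcal N(\epsilon)$, and let $\eta=\delta/(4r)$. Each of the following events fails with probability at most $\delta/4$.

1. The conclusion of Lemma 9 holds for all net points $\psi$ and all $t\in\{1,\dots,D\}$. The union bound gives $D\mathcal N(\epsilon)e^{-L}=D\epsilon$.
2. $h(Y)\ge(1-2\theta)n$. This follows from the Gamma tail bound $\mathbb P(h(Y)\le n-\sqrt{2nL})\le e^{-L}$.
3. $Y\in\Omega_\eta$. By (8), $p(Y-\eta M\Lambda)\le e^{\eta r}p(Y)$, so Lemma 10 gives $\mathbb P(\Omega_\eta)\ge e^{-\delta/4}$.

Fix a regular $Y$ in all three events. Decompose it as in Lemma 8, with $K=K(Y)$.

**Step (ii): An upper bound on the curvature.** By Lemma 8, $h$ is affine near $Y$ along each of the $K$ independent directions $\phi_ku_k^T$. Thus $\operatorname{rank}J\le n-K$. By (5), $SJS\preceq S$, so the eigenvalues of $SJ$ lie in $[0,1]$. Also, taking $E=S^+\phi_kz^T$ in (5) gives $a(\phi_k)\le\phi_k^TS^+\phi_k$, where $S^+$ is the pseudoinverse. Therefore

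$$\sum_kc_k\Delta(\phi_k)=\operatorname{Tr}(SJ)\le n-K,\qquad\sum_kc_ka(\phi_k)\le r.\tag{9}$$

**Step (iii): A lower bound at net points.** Fix $k$, and let $\psi=\phi_k+e$ be a net point with $\|e\|_{\mathcal F}\le\epsilon$. We claim that

$$\Delta(\psi)\ge1-3\theta-2\theta D\,a(\psi).\tag{10}$$

If $a(\psi)>\theta$, the right side is negative, because $\theta^2D=L>1$. Otherwise, take $t=\min\{D,\lfloor\theta/a(\psi)\rfloor\}$, with $t=D$ if $a(\psi)=0$. Then $ta(\psi)\le\theta$ and $L/t\le\theta^2+2\theta Da(\psi)$.

Since $|\Lambda^T\phi_k|=1$, we have $|\Lambda^T\psi|^2\ge1-2\epsilon\ge1-\theta/2$. By (6),

$$h(Y)-h(Y-t\psi\psi^T\Lambda)\ge t\,|\Lambda^T\psi|^2\big(1-ta(\psi)/2\big)\ge t(1-\theta).$$

Lemma 9 now gives $(1+\theta)\Delta(\psi)\ge1-\theta-\theta^2-2\theta Da(\psi)$, which implies (10).

**Step (iv): Summing over the neurons.** On $\Omega_\eta$ we have $a(e)\le r\epsilon^2/\eta\le1/(4D^2)$. By (7), it follows that $a(\psi)\le2a(\phi_k)+1/(2D^2)$ and $\Delta(e)\le\theta^2/4$. Since $\Delta$ is a positive semidefinite form,

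$$\Delta(\psi)\le(1+\theta)\Delta(\phi_k)+(1+1/\theta)\Delta(e)\le(1+\theta)\Delta(\phi_k)+\theta.$$

With (10), this gives

$$(1+\theta)\Delta(\phi_k)\ge1-5\theta-4\theta D\,a(\phi_k).$$

Multiply by $c_k$ and sum. Using (9) and $\sum c_k=h(Y)\ge(1-2\theta)n$, we obtain

$$(1+\theta)(n-K)\ge(1-5\theta)(1-2\theta)n-4\theta n\ge(1-11\theta)n.$$

Hence $K\le12\theta n=12r\sqrt{DL}$. ∎

## Appendix C. Proof of Theorem 4

Condition on the component of the noise matrix orthogonal to $\mathbb Y$, and call the remaining component $Y$. Divide the fitted values by $\tau$, the features by $\rho$, and the objective by $\lambda\tau/\rho$. This leaves $L$ unchanged and turns (3) into

$$h(Y)=\min_{F\in\mathbb Y}\ \ell(Y-F)+\|F\|_{\mathcal F}.$$

Here $Y$ is standard Gaussian, all features satisfy $|\phi|\le1$, and $\ell\ge0$ is proper, convex and lower semicontinuous. If $\beta<\infty$, then $\nabla\ell$ is $b$-Lipschitz with $b=\beta\rho\tau/\lambda$. In these units $R=\|F\|_{\mathcal F}$ and $s=1+\min\{r,bR\}$.

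Put $W=R\sqrt L+s\sqrt{DL}+sL$. We must find a minimizer with $K(F)\le CW$. We may assume $L\le n$, since $K(F)\le n$. Until Step (iv), we also assume that $\ell$ is $C^2$ and strongly convex, with $b<\infty$.

**Step (i): A deterministic bound.** The minimizer $F=F(Y)$ is unique. With $G=Y-F$, it is characterized by the condition that $\Lambda=\nabla\ell(G)$ is a subgradient of the norm at $F$. The function $h$ is convex, with gradient $\Lambda\in\mathcal C$. At a regular point, $F$ has derivative $I-AJ$, where $A=(\nabla^2\ell(G))^{-1}$.

Decompose $F$ as in Lemma 8. By (5), for all $E,E'$,

$$h(Y+SE+E')\le\ell(G+E')+\|F\|_{\mathcal F}+\langle\Lambda,SE\rangle+\tfrac12\langle E,SE\rangle.$$

Taking $E'=E/b$ gives $a(\phi)\le\phi^T(S+I/b)^{-1}\phi$. Since $\operatorname{tr}S\le R$,

$$\sum_kc_ka(\phi_k)\le\min\{r,bR\}\le s.\tag{11}$$

Taking $E'=AE$ and letting $E\to0$ gives $J\preceq(S+A)^{-1}$. So the eigenvalues of $(S+A)J$ and of $AJ$ lie in $[0,1]$.

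Adding a small multiple of $\phi_ku_k^T$ to both $Y$ and $F$ preserves the optimality condition and leaves $\Lambda$ unchanged. Hence $\operatorname{Tr}((S+A)J)\le\operatorname{rank}J\le n-K(F)$. Equivalently,

$$K(F)\le q-m,\qquad\text{where }q=\operatorname{Tr}(I-AJ),\quad m=\sum_kc_k\Delta(\phi_k)\le Ds.\tag{12}$$

**Step (ii): A lower bound on $m$.** Let $t_j=\sqrt L/j$ and $\eta=\delta/(16r\sqrt n)$. We require three events:

1. The conclusion of Lemma 9 holds for all net points and all $t_1,\dots,t_n$.
2. $|Y|\le3\sqrt{nL}$.
3. $Y\in\Omega_\eta$.

The first fails with probability at most $n\epsilon\le\delta/4$. By Gaussian concentration, the second fails with probability at most $e^{-L}\le\delta/4$. For the third, $|M\Lambda|\le r$, so Lemma 10 gives $1\le\mathbb E[\mathbf 1_{\Omega_\eta}e^{\eta r|Y|}]$. Therefore

$$\mathbb P(\Omega_\eta^c)\le\mathbb Ee^{\eta r|Y|}-1\le e^{\eta r\sqrt n+\eta^2r^2/2}-1\le\delta/4.$$

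Put $\xi(\psi)=\langle Y,\psi\psi^T\Lambda\rangle$. For a net point $\psi$, let $j=\lceil1+(\sqrt D+2\sqrt L)a(\psi)\rceil$, so that $t_ja(\psi)\le1/2$. If $j\le n$, Lemma 9 for the Gaussian density gives

$$\xi(\psi)-\Delta(\psi)\le t_j/2+t_jD\,a(\psi)^2+L/t_j\le3j\sqrt L.$$

If $j>n$, the bound $3j\sqrt L$ still holds, because $\xi(\psi)\le|Y|$.

Now let $\psi=\phi_k+e$ with $\|e\|_{\mathcal F}\le\epsilon$. On $\Omega_\eta$ we have $a(e)\le1/(nD)$. By (7), $j\le C+C(\sqrt D+\sqrt L)a(\phi_k)$, and

$$\Delta(\psi)-\Delta(\phi_k)\le2D\sqrt{a(\phi_k)a(e)}+Da(e)\le2+a(\phi_k).$$

Also $|\xi(\psi)-\xi(\phi_k)|\le2\epsilon|Y|\le2\sqrt L$. Together these give

$$\xi(\phi_k)-\Delta(\phi_k)\le C\sqrt L+C(\sqrt{DL}+L)\,a(\phi_k).$$

Multiply by $c_k$ and sum. Since $F=S\Lambda$, (11) yields

$$\langle Y,F\rangle-m\le CW.\tag{13}$$

**Step (iii): An upper bound on $q$.** For $t>0$, let $T(Y)=Y+tF(Y)$. The optimality condition shows that $F(T(Y))=(1+t)F(Y)$, so $T$ is injective. The eigenvalues of $I-AJ$ lie in $[0,1]$, so $\log\det T'\ge(t-t^2/2)q$. Also $|F|\le R$. By (4), outside a further event of probability $ne^{-L}\le\delta/4$,

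$$(1-t/2)\,q\le\langle Y,F\rangle+tR^2/2+L/t\qquad\text{for }t=t_1,\dots,t_n.\tag{14}$$

Let $j=\lceil R+\sqrt{Ds}+\sqrt L\rceil$, so that $t_j\le1$ and $j\sqrt L\le CW$. If $j>n$, then $K(F)\le n\le CW$. Otherwise (12), (13) and (14) give

$$\tfrac12K(F)\le(1-t_j/2)(q-m)\le CW+t_j(R^2+Ds)/2+L/t_j\le CW+2j\sqrt L.$$

This proves the theorem in the smooth case.

**Step (iv): General losses.** Let $\underline\ell_i(G)=\min_X\{\ell(X)+\frac i2|G-X|^2\}$ be the Moreau envelopes, which increase to $\ell$. Convolve $\underline\ell_i$ with a smooth symmetric probability density supported in the ball of radius $1/i$, and add $|G|^2/(2i)$. The resulting function $\ell_i$ is smooth and strongly convex. Its gradient has Lipschitz constant at most $\min\{b,i\}+1/i$, and

$$\underline\ell_i(G)\le\ell_i(G)\le\ell(G)+(1+|G|^2)/(2i).\tag{15}$$

By Fatou's lemma, with probability at least $1-\delta$, the bound already proved holds for the minimizers $F_i$ for infinitely many $i$. These minimizers are bounded, since $\ell_i\ge0$ and the objectives are bounded at a fixed feasible point. Pass to a convergent subsequence. By (15), its limit $F$ minimizes the original objective. Lower semicontinuity of $K$ and continuity of the norm give $K(F)\le CW$. ∎

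## Appendix D. Proof of Theorem 6

It suffices to treat $d=2$. Padding the inputs with zeros only adds features $t\phi$ with $t\in[0,1]$, which changes neither $\mathcal B$ nor $K$.

**Step (i): The inputs.** Let $m=\lfloor N/2\rfloor-2$ and $\gamma=m^{-2}$. Take the points $(i\gamma,\pm1)$ for $0\le i\le m+1$, repeating one point if $N$ is odd. On each of the two lines, replace the values $g_0,\dots,g_{m+1}$ by the coordinates

$$(g_{i+1}-2g_i+g_{i-1})/\gamma\quad(1\le i\le m),\qquad g_0,\qquad(g_1-g_0)/\gamma.$$

This invertible linear change preserves $K$ and volume fractions. A feature becomes $(p,q,o)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^4$, where $p$ and $q$ are the second differences on the two lines.

On each line, a neuron is convex with at most one kink, where its slope changes by at most $1$. So $p$ and $q$ are nonnegative, each has at most two nonzero entries, and each has sum at most $1$. The entries of $o$ are at most $2$ in absolute value.

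Call $S=\sum_j\pi_j\phi_j\phi_j^T$ a *design* if $\pi$ is a probability vector. A design satisfies $\langle\Lambda,S\Lambda\rangle\le1$ on $\mathcal C$. If it is nonsingular, $\mathcal B$ therefore contains the ellipsoid $\{\langle Y,S^{-1}Y\rangle\le1\}$. This ellipsoid has volume $\omega\det(S)^{D/2}$, where $\omega$ is the volume of the Euclidean unit ball.

**Step (ii): A design with large determinant.** For $i,j\le m$, the weight $(1,\gamma(j-i)/2,-\gamma(i+j)/2)$ has squared norm at most $1+m^{-2}$ and produces $(e_i,e_j,0)$. The same formula with $(i,j)=(1,m+1)$ produces $(e_1,0,0)$. The four weights $(0,\pm1,0)$ and $(1,\pm1,0)$ produce $p=q=0$ and a fixed basis of $\mathbb R^4$.

Normalize these weights. Give mass $1/m$ to each of the last five, and spread the remaining mass evenly over the first $m^2$. The resulting design satisfies

$$S_0\succeq\frac{1-6/m}{m}\Big(Q+\tfrac12e_1e_1^T\Big)\oplus\frac cmI_4,\qquad Q=\begin{pmatrix}I&\mathbf 1\mathbf 1^T/m\\ \mathbf 1\mathbf 1^T/m&I\end{pmatrix}.$$

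The eigenvalues of $Q$ are $2,1,\dots,1,0$, with null vector $(\mathbf 1,-\mathbf 1)$. Hence $\det(Q+\frac12e_1e_1^T)=1/(2m)$. It follows that $r=2m+4$ and

$$\log\det S_0\ge-2m\log m-C\log m.\tag{16}$$

**Step (iii): Sparse designs have small determinant.** We show that a design with at most $k$ terms, where $k\ge m$, satisfies

$$\log\det S\le-2m\log m+C-cm^2/k.\tag{17}$$

Let $A$ be $m$ times the leading $2m\times2m$ block of $S$. By Fischer's inequality, $\det S\le Cm^{-2m}\det A$. We may assume that $A$ is nonsingular.

Put $\nu=m\sum_j\pi_j(p_j,q_j)\in\mathbb R^{2m}$. Then $0<A_{ii}\le\nu_i$, and row $i$ of $A$ is nonnegative with sum at most $2\nu_i$. So the matrix $(A_{ij}/\sqrt{\nu_i\nu_j})$ has spectrum in $(0,2]$ and trace at most $2m$. Since $\log x\le x-1-(x-1)^2/8$ on $(0,2]$,

$$\log\det A\le\sum_i\log\nu_i-\frac18\sum_{i\ne j}\frac{A_{ij}^2}{\nu_i\nu_j}.\tag{18}$$

Let $\Sigma\le m$ be the sum of the entries of the upper right $m\times m$ block of $A$, and let $\Theta=\sum_{\nu_i>4}\nu_i$. The inequality $x+y\le1+xy$ on $[0,1]^2$, applied to the sums of $p_j$ and $q_j$, gives $\sum_i\nu_i\le m+\Sigma$. We have $\log x\le x-1$ for all $x>0$, and $\log x\le x-1-x/3$ for $x>4$. Therefore

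$$\sum_i\log\nu_i\le\Sigma-m-\Theta/3\le0.$$

If $\Sigma-\Theta\le m/2$, this sum is at most $-m/6$.

Suppose instead that $\Sigma-\Theta>m/2$. The row and column sums of the upper right block are bounded by the corresponding $\nu_i$. So its entries with $\nu_i,\nu_j\le4$ sum to at least $m/2$. At most $4k$ of them are nonzero, and Cauchy–Schwarz bounds the last sum in (18) below by $m^2/(256k)$.

Both cases give (17).

**Step (iv): Covering by ellipsoids.** Let $r\le k\le N^2$ and $\zeta=r^{-2}$. Suppose that $Y\in\mathcal B$ has an optimal decomposition $\sum_jc_j\phi_ju_j^T$ with at most $k$ terms. Replace each $\phi_j$ by a nearest point $\psi_j$ of a minimal $\zeta$-net. Round $c_j$ up to a multiple $c_j'$ of $\zeta/k$, and put

$$S'=\sum_jc_j'\psi_j\psi_j^T+\zeta M.$$

By (8) and Cauchy–Schwarz, for every $\Gamma\in\mathbb Y$,

$$\langle\Gamma,Y\rangle\le\sum_jc_j|\Gamma^T\psi_j|+\zeta\sqrt{r\langle\Gamma,M\Gamma\rangle}\le\sqrt{(1+r\zeta)\langle\Gamma,S'\Gamma\rangle}.$$

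Hence $\langle Y,S'^{-1}Y\rangle\le1+1/r$. The matrix $S'$ is a design with at most $2k$ terms, multiplied by a factor of at most $1+2/r$. By the proof of Lemma 1, there are at most $N^{Ck}$ possible matrices $S'$. So (16) and (17) give

$$\frac{\operatorname{vol}\{Y\in\mathcal B:K(Y)\le k\}}{\operatorname{vol}\mathcal B}\le\exp\big(Ck\log N+CD\log N-cDN^2/k\big).$$

Take $k=\lfloor c_0\min\{N\sqrt{D/\log N},\,N^2/\log N\}\rfloor$ with $c_0$ small. If $k\ge r$, the right side is at most $e^{-N}$, as required.

If $k<r$, we count parameters instead. The labels fitted by $K$ neurons form a locally Lipschitz image of a manifold of dimension $K(D+2)$. Thus $K(Y)\ge rD/(D+2)\ge(k+1)/3$ almost everywhere. ∎

## Appendix E. Proof of Theorem 7

Put $H=\log P$, $\theta=\sqrt{H/D}\le1$ and $n=ND$. Let $\mathcal F$ consist of the standard basis of $\mathbb R^N$ and $\lceil e^{H/2}\rceil$ independent uniform unit vectors. Because of the basis vectors,

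$$\mathcal C\subset\{\Lambda:|\Lambda|\le\sqrt N\}\subset N\mathcal B.$$

**Step (i): The dual ball is small.** Fix $\Lambda$, and let $g$ be standard Gaussian in $\mathbb R^N$. In suitable coordinates, $|\Lambda^Tg|^2=\sum_{i\le D}q_ig_i^2$, with $q_i\ge0$ and $\sum q_i=|\Lambda|^2$.

Split the indices into $b=\lceil c_0H\rceil$ blocks of size at most $2D/b$. Within a block, $X=\sum q_i(g_i^2-1)$ is centered, and it satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$ and $\mathbb EX^2\ge(b/D)(\sum q_i)^2$. The Paley–Zygmund inequality for $X_+$ shows that $X\ge c\sqrt{b/D}\sum q_i$ with probability at least $c$.

The blocks are independent. For $c_0$ small, there is thus a constant $c_1\in(0,1/4]$ with

$$\mathbb P\big(|\Lambda^Tg|^2\ge(1+4c_1\theta)|\Lambda|^2\big)\ge2e^{-H/4}.$$

Since $D\le cN$, we also have $\mathbb P(|g|^2>(1+c_1\theta)N)\le e^{-c_1^2\theta^2N/8}\le e^{-H/4}$.

Consequently, if $|\Lambda|^2\ge(1-c_1\theta)N$, a uniform unit vector $\phi$ has $|\Lambda^T\phi|>1$ with probability at least $e^{-H/4}$. Such a $\Lambda$ lies in $\mathcal C$ with probability at most $\exp(-e^{H/4})\le e^{-n}$. The remaining $\Lambda$ fill a fraction at most $e^{-c_1\theta n/2}$ of the ball of radius $\sqrt N$. By Fubini's theorem, we can fix $\mathcal F$ so that

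$$\operatorname{vol}\mathcal C\le2e^{-c_1\theta n/2}\operatorname{vol}(N\mathcal B).\tag{19}$$

**Step (ii): Sparse solutions have a large Hessian.** Let $h=\|\cdot\|_{\mathcal F}$, and let $k\le n$. For $I\subset\mathcal F$ with at most $k$ elements, let $\Omega_I$ be the set of regular $Y\in N\mathcal B$ that have a shortest optimal decomposition with feature set $I$. On $\Omega_I$, Lemma 8 gives

$$Y=S(Y)\Lambda(Y),\qquad S(Y)=\sum_{\phi\in I}c_\phi(Y)\phi\phi^T.$$

The coefficients are continuous on $\Omega_I$, by linear independence. As $Y'\to Y$ within $\Omega_I$,

$$(\mathrm{Id}-SJ)(Y'-Y)=\sum_{\phi\in I}\big(c_\phi(Y')-c_\phi(Y)\big)\phi\phi^T\Lambda(Y)+o(|Y'-Y|).$$

At a density point of $\Omega_I$, the operator $\mathrm{Id}-SJ$ therefore has rank at most $k$. So $SJ$ has at least $n-k$ eigenvalues equal to $1$.

Put $\gamma=N^{-3}$. The eigenvalues of a product of two positive semidefinite operators are monotone in each factor. Hence $(S+\gamma\,\mathrm{Id})(J+\gamma\,\mathrm{Id})$ has $n-k$ eigenvalues at least $1$, and the rest are at least $\gamma^2$. Since $\operatorname{tr}S=\|Y\|_{\mathcal F}\le N$, the determinant of $S+\gamma\,\mathrm{Id}$ on $\mathbb Y$ is at most $(1+\gamma)^n\le e$. Thus $\det(J+\gamma\,\mathrm{Id})\ge N^{-6k}/e$ at almost every $Y\in N\mathcal B$ with $K(Y)\le k$.

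**Step (iii): Comparing volumes.** The map $Y\mapsto\Lambda(Y)+\gamma Y$ is strictly monotone, hence injective. It sends the regular points of $N\mathcal B$ into $(1+N^{-2})\mathcal C$. The area formula and (19) give

$$\operatorname{vol}\{Y\in N\mathcal B:K(Y)\le k\}\le e^2N^{6k}\operatorname{vol}\mathcal C\le2e^2N^{6k}e^{-c_1\theta n/2}\operatorname{vol}(N\mathcal B).$$

Take $k=\lfloor c_1\theta n/(24\log N)\rfloor$. Since $\theta n=N\sqrt{DH}\ge NH$, the volume fraction is at most $e^{-N}$. ∎
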